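# DOUBLY EXPONENTIAL IDENTIFICATION TIMES IN STRICTLY CONVEX QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The time that the gradient projection method needs to identify the active constraints of a degenerate solution is studied in exact arithmetic. The main result is a strictly convex quadratic program in $12m+10$ variables, with nonnegativity constraints only and a Hessian $H$ arbitrarily close to the identity. From a given starting point, and for all steps that are at most $1/\|H\|$ and have a divergent sum, the method identifies the optimal active set, but only after more than $2^{2^m}$ iterations. For a fixed bound on the condition number, each entry of the data has $O(m)$ bits. The doubly exponential order cannot be increased: for every rational strictly convex quadratic program, rational starting point, and constant rational step below $1/\|H\|$, the active set is constant after $2^{2^{\mathrm{poly}(\ell)}}$ iterations, where $\ell$ is the bit length of the data.

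**Key words.** gradient projection, active constraints, degeneracy, quadratic programming, lower bounds

**AMS(MOS) subject classifications.** 65K05, 90C20, 90C25, 90C60

**1. Introduction.** Consider the problem

$$\min\{f(x): x\in\Omega\},\qquad \Omega=\{x\in R^n:(c_j,x)\ge\delta_j,\ j=1,\dots,l\},\tag{1.1}$$

where $f$ is a quadratic with a positive definite Hessian $H$. Let $x^*$ be the solution, and let $A(x)$ be the set of constraints active at $x$. If $P$ is the Euclidean projection into $\Omega$, the gradient projection method is

$$x_{k+1}=P(x_k-\alpha_k\nabla f(x_k)).\tag{1.2}$$

The method *identifies* the optimal active set if $A(x_k)=A(x^*)$ from some index on. We ask how large this index can be. Our main result is that it can be doubly exponential in the dimension, even for bound constraints and a condition number arbitrarily close to one.

The question comes from Burke and Moré [1988]. Extending work of Calamai and Moré [1987], they proved that a feasible sequence converging to a *nondegenerate* solution identifies $A(x^*)$ exactly when its projected gradients tend to zero. Nondegeneracy means that some set of Lagrange multipliers is strictly complementary. Nutini, Schmidt, and Hare [2019] gave a quantitative result for bound constraints. With the step $1/\|H\|$, the optimal bounds are active after $\kappa\log(2\|H\|\,\|x_0-x^*\|/\delta)$ iterations, where $\kappa$ is the condition number and $\delta$ is the least multiplier. For rational data and bounded $\kappa$, this is polynomial in the length of the data.

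Without nondegeneracy, identification may fail, as it does for $x^2$ on $x\ge0$ with small steps. Burke and Moré [1994] showed that the iterates still enter the face exposed by $-\nabla f(x^*)$. Fadili, Malick, and Peyré [2018] and Díaz, Izquierdo Lehmann, Lu, and Yang [2026] obtained related results for other problems and methods. These results do not say when a constraint with a zero multiplier reaches its final status.

One might expect that on a well-conditioned problem identification occurs either quickly or not at all. We show that this is false. In our example the error can be made to decrease by any prescribed factor in every iteration, and the optimal active set is identified, yet the wait is exponential in a power of the number of faces of $\Omega$. The example uses exact arithmetic, a particular starting point, and steps of at most $1/\|H\|$. It concerns the active sets of the iterates, and not estimates of $A(x^*)$ obtained with a tolerance, such as those of Facchinei, Fischer, and Kanzow [1998].

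The closest lower bounds in the literature concern nonconvex problems. Du et al. [2017] made gradient descent pass $n$ saddle points of a spline, with each passage longer than the last by a constant factor. We use this idea of compounding delays. Anagnostides, Panageas, Patris, and Sandholm [2026] compounded delays along an exponentially long induced path in a cube, and obtained a doubly exponential bound for fictitious play; their payoffs are assigned vertex by vertex. In problem (1.1) there are no saddle points, and the whole process must be encoded in one positive definite matrix of polynomial length.

In § 2 we describe a long induced path by two quadratics. The path follows the tripling scheme that Michel and Scott [2024] used for local search, in a simplification of work of Monien and Tscheuschner [2010]. In § 3 we construct an indefinite quadratic, with lower bounds only, for which the iterates follow this path with geometrically increasing delays.

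The main result is proved in § 4. On a cone, adding a multiple of the identity to the matrix of a quadratic form only rescales the steps and the iterates. This moves the saddle points into the space of directions, where they do not conflict with convexity. Four more variables then force every bound to become active once the path has been completed. In § 5 we prove a doubly exponential upper bound for constant steps below $1/\|H\|$.

**2. An induced path.** Fix an integer $m\ge2$. A *vertex* is a point of $\{0,1\}^{6m}$, and two vertices are *adjacent* if they differ in exactly one coordinate. A quadratic is *multilinear* if it has no square terms.

LEMMA 2.1. *There are distinct vertices $v_0=0,v_1,\dots,v_N$ and multilinear quadratics $Q$ and $\tau$, with integer coefficients of $O(m)$ bits, that have the following properties.*

(a) *$v_s$ and $v_t$ are adjacent if and only if $|s-t|=1$.*

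(b) *$Q(v_t)=0$ and $\tau(v_t)=t$, while $Q\ge1$ at all other vertices.*

(c) *Let move $t$, from $v_{t-1}$ to $v_t$, change coordinate $i_t$. Coordinate $6m$ changes only in move $N$. Coordinates $1,2,3$ change only in triples of consecutive moves, in the order $1,2,3$. There are $3^{m-1}$ such triples, and they are separated by other moves.*

*Proof.* Define words $J(p)\in\{0,1\}^6$ by setting $J(0)=0$ and changing coordinate $(p\bmod 6)+1$ to obtain $J(p+1)$. Let $p_0=1$. Call an integer sequence $(p_1,\dots,p_m)$ admissible if

$$p_j=3p_{j-1}\ \text{ for even }p_{j-1},\qquad |p_j-3p_{j-1}|\le3\ \text{ for odd }p_{j-1}.$$

List the admissible sequences in lexicographic order, and let $v_0,\dots,v_N$ be the corresponding vertices $(J(p_m),\dots,J(p_1))$.

If two sequences first differ in position $j$, then their $j$th words differ in $|p_j-p_j'|$ coordinates. Thus the vertices are distinct. They are adjacent exactly when $\{p_j,p_j'\}=\{e,e\pm1\}$ with $e$ even, and both sequences continue with $3e,9e,\dots$. This is the only continuation of $e$, the last continuation of $e-1$, and the first continuation of $e+1$. Hence (a) holds. Moreover, $p_m$ runs from $0$ to $6\cdot3^{m-1}$, the other entries change only when $6$ divides $p_m$, and the last move takes $p_1$ from $5$ to $6$. This proves (c).

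For (b), write a vertex as $(y^m,\dots,y^1)$. Extend each word $y^j$ by two end entries, with $(y^1_0,y^1_7)=(1,0)$ and

$$y^{j+1}_0=y^j_1-y^j_3+y^j_5,\qquad y^{j+1}_7=y^j_2-y^j_4+y^j_6 .$$

If $y^j=J(p)$, these ends are $(0,0),(1,0),(1,1),(0,1)$ for $p\equiv0,1,2,3\pmod 4$, respectively. It follows that a vertex is on the path exactly when every extended word is a monotone sequence of zeros and ones. Set

$$Q=\sum_{j=1}^m10^{m-j}q_j,\qquad q_j=\sum_{i=0}^6(y^j_i-y^j_{i+1})^2-(y^j_0-y^j_7)^2 .$$

We have $q_j\ge-9$ at every vertex. If the ends of $y^j$ are in $\{0,1\}$, then $q_j=0$ for a monotone extended word and $q_j\ge2$ otherwise. Thus $Q=0$ on the path, and by considering the first $j$ for which monotonicity fails we obtain $Q\ge1$ elsewhere.

Let $N_j$ be the number of continuations of an odd $p_j$, so that $N_m=1$ and $N_{j-1}=3N_j+4$. If $p_{j-1}$ is even, the $j$th extended word is constant. Otherwise $p_j=3p_{j-1}-3+i$ with $0\le i\le6$, and the word changes only between positions $i$ and $i+1$. The lexicographic rank is therefore

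$$\tau=\sum_{j=1}^m\sum_{i=0}^6\bigl(\lceil i/2\rceil+\lfloor i/2\rfloor N_j\bigr)(y^j_i-y^j_{i+1})^2 .$$

Finally, expand $Q$ and $\tau$, and replace the square of each coordinate by that coordinate. □

We call the triples in (c) *rounds*, and we call the middle move of a round *guarded*. Coordinates $1,2,3$ go from $0$ to $1$ in odd rounds and return to $0$ in even rounds. Note that (a) forces $i_{t-1},i_t,i_{t+1}$ to be distinct.

**3. Delays.** Let $\Gamma=10^4$ and

$$W(a)=BQ(a)-\Gamma^2\tau(a)+(\Gamma^2+1000)(a_2+a_3-2a_2a_3).$$

Choose the integer $B=2^{O(m)}$ so that

$$W(v)\ge W(v_t)+\Gamma^6\tag{3.1}$$

for every $t$ and every vertex $v$ off the path. The decrease $\Delta_t=W(v_{t-1})-W(v_t)$ is $-1000$ for a guarded move, and is $\Gamma^2$ or $2\Gamma^2+1000$ otherwise. Thus only the guarded moves go uphill.

The variables in this section are $\xi=(a,b,w,u)$, with $a,b\in R^{6m}$ and $w,u\in R^2$. The constraints are $a,b,w\ge0$. Define

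$$V(\xi)=W(a)+w_1[\Gamma(b_1+a_3)-a_2]+w_2[\Gamma(a_1+b_3)-b_2]+\sum_{j=1}^2\left(\tfrac12u_j^2-u_jw_j\right),$$

$$g(\xi)=V(\xi)+\frac K2\sum_{i=1}^{6m}(a_i+b_i-1)^2 .$$

The penalty term takes the place of upper bounds on $a$. The pairs $(w_j,u_j)$ act as timers, with *gates* $b_1+a_3$ and $a_1+b_3$. A timer grows while its gate is zero, and eventually pushes the iterate through a guarded move. Meanwhile the other timer decays at a faster rate.

Let $\mathcal R$ be the box $0\le a_i,b_i\le2$, $0\le w_j,u_j\le2000$. Choose an integer $C\ge\Gamma$, with $C=2^{O(m)}$, that bounds the absolute row sums of $\nabla^2V$ and also bounds each $1+|\partial V/\partial\xi_i|$ on $\mathcal R$. Set $K=4C^2$. We study the perturbed iteration

$$\xi_{k+1}=P\bigl(\xi_k-h_k(\nabla g(\xi_k)-\theta_k\xi_k)\bigr),\tag{3.2}$$

where

$$0<h_k\le\frac1{2K},\qquad\sum h_k=\infty,\qquad|\theta_k|\le10^{-5}.\tag{3.3}$$

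The starting point $\xi_0$ has $a=0$, $b_i=1+C/K$, $w=0$, and $u_j=2^{-500}$.

We usually omit $k$ and mark the next iterate with a plus sign. *Time* is measured by sums of steps. We say that $y$ *falls at rate* $c$ if $y^+\le\max\{0,y-ch\}$. The variables $a_i$ and $b_i$ are *partners*, and for a variable $y$ with partner $\bar y$ we set $\gamma(y)=V_y-V_{\bar y}$, where subscripts denote partial derivatives.

LEMMA 3.1. *While the iterates remain in $\mathcal R$, every pair of partners satisfies $|y^++\bar y^+-1|\le C/K$ and*

$$y^+\le\max\{0,\ y-\tfrac12h(\gamma(y)-1)\}.$$

*Proof.* Let $\nu=K(y+\bar y-1)$, so that initially $\nu=C$. If $|\nu|\le C$, then

$$-h(C+\nu)\le y^+-y\le h(C-\nu),$$

and the same holds for $\bar y$. Since $2hK\le1$, we obtain $|\nu^+|\le C$. In particular, no variable changes by more than $2Ch$ in a step.

The quantity $S=2\nu+V_y+V_{\bar y}$ is initially nonnegative. Projection can only increase $y$ and $\bar y$, and $|\theta y|,|\theta\bar y|\le1/8$. Hence

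$$S^+\ge S-2hK(S+\tfrac14)-4C^2h=S-2hK(S+\tfrac34).$$

Thus $S\ge-3/4$ throughout, and $\nu+V_y-\theta y=\frac12(S+\gamma(y))-\theta y\ge\frac12(\gamma(y)-1)$. □

The *rising variable* of move $t$ is $a_{i_t}$ if the coordinate goes from $0$ to $1$, and $b_{i_t}$ otherwise. Denote it by $s$. Let $r$ be the partner of the rising variable of move $t-1$, with $r=0$ if $t=1$. For $i\ne i_{t-1},i_t$, the *idle variable* is $a_i$ if coordinate $i$ of $v_t$ is $0$, and $b_i$ otherwise. *Phase $t$* begins with $s=0$, $r\le0.34$, and all idle variables zero. It ends at the first index with $s\ge2/3$. Phase 1 begins at $k=0$.

The *drive* $\phi_t$ is $\Delta_t$ minus the contribution of the terms in $w$ to $\gamma(s)$. On $\mathcal R$ we have

$$\Gamma^2/2\le\phi_t\le3\Gamma^2\quad\text{(unguarded move)},\qquad\phi_t=w-w'-1000\quad\text{(guarded move)}.\tag{3.4}$$

Here $(w,w')$ denotes $(w_1,w_2)$ in odd rounds and $(w_2,w_1)$ in even rounds. We use $(u,u')$ in the same way.

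LEMMA 3.2. *Assume that during phase $t$ the iterates remain in $\mathcal R$ and, if $t>1$, that $\phi_{t-1}\ge4$. Then the idle variables stay zero, and*

(a) *$r$ falls at rate $(\phi_{t-1}-2)/2$;*

(b) *$s^+\le\max\{0,s+h(\phi_t+2)/2\}$, and $s\le1/\Gamma$ whenever $r>0$;*

(c) *$\bar s$ falls at rate $(\phi_t-2)/2$ once $r=0$.*

*If the phase ends and $t<N$, then phase $t+1$ begins at that index.*

*Proof.* We use induction on $k$. Before the phase ends, the induction hypothesis gives $r+s\le2/3$. By Lemma 3.1, each coordinate of $a$ is within $C/K$ of that of

$$a'=(1-r-s)v_{t-1}+rv_{t-2}+sv_t .$$

The partial derivatives of $W$ at $a$ and $a'$ thus differ by at most $1/4$. For $t=1$, omit all terms in $r$.

Consider the derivative of $W$ in the direction in which an idle variable increases. By (3.1) and Lemma 2.1(a), it is at least $\Gamma^6$ at $v_{t-1}$. At $v_{t-2}$ and $v_t$ it is at least $-3\Gamma^2$. Since $\nabla W$ is affine, it is at least $\Gamma^6/3-3\Gamma^2$ at $a'$. The terms in $w$ contribute at most $2000\Gamma$ in absolute value, so $\gamma\ge1$ and the variable stays zero.

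Multilinearity gives

$$W(a')=W(v_{t-1})+\Delta_{t-1}r-\Delta_ts+\kappa_t rs .$$

The vertex with $r=s=1$ is off the path by Lemma 2.1(a), so (3.1) implies $\kappa_t\ge\Gamma^6/2$. Therefore

$$\gamma(r)\ge\phi_{t-1}-1,\qquad|\gamma(s)-\kappa_tr+\phi_t|\le1 .$$

Lemma 3.1 now yields (a), (c), and the first part of (b). It also shows that $s$ stays zero until $\kappa_tr<4\Gamma^2$. From then on, $s+2\Gamma^2r$ does not increase while $r$ remains positive. Hence $r>0$ implies $s\le8\Gamma^4/\kappa_t\le1/\Gamma$.

At the end of the phase, $r=0$ and $\bar s\le1/3+C/K\le0.34$. The next rising variable has been idle, so phase $t+1$ begins. □

By (3.4), the phase of an unguarded move ends within time $3/\Gamma^2$ after $r$ vanishes. The guarded moves take much longer.

THEOREM 3.3. *For every sequence defined by* (3.2) *and* (3.3) *there is a first index $k^*$ at which $a_{6m}>0$. Moreover, $k^*>2^{2^m}$, and $\xi_k\in\mathcal R$ for $k\le k^*$.*

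*Proof.* We follow the phases in order, and verify along the way that $w_j\le1900$. Since

$$u_j^+=(1+h\theta)u_j+h(w_j-u_j),\tag{3.5}$$

this bound keeps $0<u_j\le2000$. With Lemma 3.1, it keeps the iterates in $\mathcal R$.

Outside the odd rounds $b_1+a_3\ge1/2$, and outside the even rounds $a_1+b_3\ge1/2$. Indeed, in each case one of the two summands has a partner that is idle or equal to $r$. Thus, outside its own rounds, $w_j$ falls at rate $2000$. A phase outside the rounds neither is guarded nor follows a guarded move, so it ends by Lemma 3.2.

Now consider a round, and measure time from its start. Assume that at the start

$$w=0,\qquad u\le e^{-D},\qquad D\ge300 .\tag{3.6}$$

This holds for the first round. Let $s$ be the rising variable of the guarded move. It is idle in the first phase, and by Lemma 3.2(b) it stays zero in the second phase until $w>998$. Up to that index

$$w^+\le(1+h\theta)w+hu .\tag{3.7}$$

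From (3.5) and (3.7) we obtain

$$(w+\tfrac23u)^+\le(1+0.67h)(w+\tfrac23u),\qquad(u-\tfrac12w)^+\ge(1+h\theta-2h)(u-\tfrac12w).$$

Hence $u\ge w/2$, and $w$ cannot exceed $998$ before time $D/0.67$.

By time $2$ the second phase has begun, its variable $r$ is zero, and $w'=0$. The gate of $w$ is then exactly zero, so equality holds in (3.7) and

$$(w+\tfrac12u)^+\ge(1+0.49h)(w+\tfrac12u).$$

Since $u>0$, the variable $w$ eventually exceeds $998$. At that index $u\ge499$, and (3.5) preserves this inequality while $w\ge998$.

For the rest of the second phase $w^+\ge w+498h$, whereas $s^+\le s+6h$ as long as $w\le1010$. Thus $w$ passes $1010$ before the phase ends. After this, $\bar s$ falls at rate $4$, and the phase ends within time $0.2$.

In the third phase, the gate of $w$ is at most $1/\Gamma$ while $r>0$. Hence $w$ continues to increase, and $r$ vanishes within time $0.1$. The phase ends within a further time $3/\Gamma^2$, in which $w$ decreases by less than $1$. The hypothesis $\phi_{t-1}\ge4$ of Lemma 3.2 therefore holds throughout. The round ends less than time $1/3$ after $w$ passes $1010$, and $w^+\le w+2003h$ on $\mathcal R$. This verifies that $w\le1900$.

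The variable $w'$ is zero from time $2$ until the next round begins. By (3.5), at the start of that round

$$u'\le2000\exp\bigl(-0.99(D/0.67-2)\bigr)\le e^{-\sqrt2D}.$$

Thus (3.6) holds for the next round with $\sqrt2D$ in place of $D$.

We conclude that every phase ends, and that the last round takes time at least

$$300\cdot2^{(3^{m-1}-1)/2}>2^{2^m}.$$

The variable $a_{6m}$ is idle until phase $N$, where it is the rising variable. Since $h_k\le1$, the result follows. □

**4. Convexity and identification.** We first make $g$ homogeneous. For $X=(y,z)\in R^d$, where $d=12m+5$ and $z$ is a free scalar, define

$$G(X)=\tfrac12(y,\nabla^2g\,y)+\rho z(\nabla g(0),y).$$

The components of $y$ have the same names and bounds as those of $\xi$. Assume that $z>0$, and put $\xi=y/(\rho z)$ and $\theta=\rho^2(\nabla g(0),\xi)$. The step $X^+=P(X-\eta\nabla G(X))$ gives

$$y^+=\rho zP(\xi-\eta\nabla g(\xi)),\qquad z^+=(1-\eta\theta)z .$$

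If $\eta\theta<1$, then $\xi$ follows (3.2) with

$$h=\eta/(1-\eta\theta).\tag{4.1}$$

Fix a power of two $\rho=2^{-O(m)}$ so that $|\theta|\le10^{-5}$ on $\mathcal R$ and $\rho\|\xi_0\|\le1$.

Call $X$ *terminal* if its constrained components are zero and its free components $u_1,u_2,z$ are negative. The entries of $\nabla g(0)$ are negative for $a,b$ and zero for $w,u$. Hence, at a terminal point,

$$G_{a_i}>0,\quad G_{b_i}>0,\quad G_{w_j}=-u_j>0,\quad G_{u_j}=u_j,\quad G_z=0 .\tag{4.2}$$

We now add four variables. They rest at an unstable equilibrium until $a_{6m}$ becomes positive, and then drive $X$ to a terminal point. Let $p,q\ge0$, let $\omega,\chi$ be free, and set $\lambda=3\chi-2q-\omega$. Let $e$ be the vector of ones, and let $y_*$ be the component of $y$ that corresponds to $a_{6m}$. Choose an integer $M=2^{O(m)}$ with $M\ge\max\{K,\|\nabla^2G\|\}$. Define the quadratic form

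$$\Phi=\tfrac12\|X\|^2+\tfrac12p^2-\tfrac12(\omega-q)^2+\sigma p\,[(e,X)-\lambda]+\sigma^3\left[G(X)/M-\lambda y_*\right].$$

Here $\sigma=\sigma_0/d$, where $\sigma_0>0$ is a sufficiently small rational number independent of $m$. The starting point is

$$X=\tfrac12\sigma^3(\rho\xi_0,1),\qquad p=0,\qquad q=\omega=\chi=1 .\tag{4.3}$$

LEMMA 4.1. *Apply the gradient projection method to $\Phi$ from* (4.3)*, with steps $0<\beta_k\le\sigma$ such that $\sum\beta_k=\infty$. Then $q=1$ for $k\le2^{2^m}$, and all constrained variables are zero for all sufficiently large $k$.*

*Proof.* Time now refers to sums of the $\beta_k$. Put $F=\sigma p+\sigma^3y_*\ge0$. Then

$$\chi^+=\chi+3\beta F,\qquad\omega^+=\omega+\beta(\omega-q-F),\qquad q^+=\max\{0,q-\beta(\omega-q+2F)\},$$

$$p^+=\max\{0,(1-\beta)p+\beta\sigma[\lambda-(e,X)]\}.\tag{4.4}$$

Let $Y=(X,p)$. Since $\sigma\sqrt d+\sigma^3\le1/2$, we have $\|Y^+\|\le(1-\beta/2)\|Y\|+2\beta\sigma|\lambda|$. Therefore

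$$\|Y_k\|\le4\sigma\max\{1,|\lambda_0|,\dots,|\lambda_{k-1}|\},\qquad F\le2\sigma\|Y\|.\tag{4.5}$$

We divide the iteration into four stages.

*The delay.* As long as $y_*=0$ and $X\ge0$, the variables $p,q,\omega,\chi$ do not move, and

$$X^+=(1-\beta)P(X-\eta\nabla G(X)),\qquad\eta=\frac{\beta\sigma^3}{M(1-\beta)} .$$

By (4.1), the ratio $\xi=y/(\rho z)$ follows (3.2) and (3.3) while it is in $\mathcal R$. Theorem 3.3 shows that this continues until an index $k^*>2^{2^m}$, where $F>0$.

*The decrease of $q$.* In a step that leaves $q$ positive, the increments of $1-q$, $\omega-q$, and $\lambda$ are, respectively,

$$\beta[(\omega-q)+2F],\qquad\beta[2(\omega-q)+F],\qquad\beta[(\omega-q)+14F].$$

All three quantities are zero at $k^*$. Thus, while $q>0$,

$$\tfrac12(1-q)\le\omega-q\le2(1-q),\qquad1-q\le\lambda\le7(1-q).$$

After $k^*$, the difference $\omega-q$ is positive and grows by a factor of at least $1+2\beta$ in each such step. Hence there is a first index $k_1$ with $q=0$. By (4.5), the last step changes $q,\omega,\chi$ by $O(\sigma)$. At $k_1$ we therefore have

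$$0.4\le\omega\le2.1,\qquad0.9\le\lambda\le8 .$$

We claim that from $k_1$ on, $q=0$ and

$$\tfrac12\beta\omega\le\omega^+-\omega\le\beta\omega,\qquad\tfrac12\beta\omega\le\lambda-\lambda^+\le\beta\omega .\tag{4.6}$$

Assume this up to the current index. Since $\chi\ge1$, all values of $|\lambda|$ so far are at most $\max\{8,\omega\}\le20\omega$. Then (4.5) gives $\|Y\|\le80\sigma\omega$ and $F\le\omega/20$. Hence $q^+=0$, and the identities $\omega^+-\omega=\beta(\omega-F)$ and $\lambda-\lambda^+=\beta(\omega-10F)$ prove the claim. It follows that $\omega\to\infty$ and $\lambda\le10-\omega/2$.

*The arrival at a terminal point.* Let $k_2$ be the first index after $k_1$ with $\lambda\le0$. For $k_1\le k<k_2$ we have $0.4\le\omega\le20$. By (4.6), this interval takes time at most $41$. Its first part, where $\lambda\ge1/2$, and its second part, where $\lambda<1/2$, each take time at least $1/50$.

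For $k<k_2$ we have $|\lambda|\le8$ and $\|Y\|\le32\sigma$. Summing (4.4) from $k_1$, and using $1-\beta\ge\exp(-2\beta)$, we find that throughout the second part

$$p\ge\sigma\left(\frac{\exp(-82)}{100}-32\sigma\sqrt d\right)\ge c\sigma,$$

where $c=\exp(-82)/200$. Also, for $k<k_2$, the new value of each component $X_i$ before projection is at most

$$(1-\beta)X_i-\beta\sigma p+9\beta\sigma^3 .$$

Thus $X_i\le9\sigma^3$ up to $k_2$. In the second part, the displayed bound is at most $(1-\beta)X_i-\beta c\sigma^2/2$. We may assume that $9\sigma^3<c\sigma^2/100$. During the second part, therefore, each constrained component becomes and stays zero, and each free component becomes and stays negative. Hence $X$ is terminal at $k_2$.

*The final face.* For $k\ge k_2$ we have $\lambda\le0$ and $p\ge0$, so (4.2) shows that $X$ remains terminal. Finally,

$$\lambda-(e,X)\le10-\omega/2+80\sigma\sqrt d\,\omega\to-\infty .$$

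By (4.4), $p=0$ for all large $k$. □

The main result follows by adding a multiple of the identity.

THEOREM 4.2. *Let $m\ge2$, $n=12m+10$, and*

$$\Omega=\{x\in R^n:\ \text{the first }n-6\text{ components of }x\text{ are nonnegative}\}.$$

*There are a symmetric matrix $E$ with $\|E\|=1$ and a point $x_0\in\Omega$, both with rational entries of $O(m)$ bits, that have the following property. Let $0<\varepsilon<1$, $H=I+\varepsilon E$, and $f(x)=\frac12(x,Hx)$. If the steps in* (1.2) *satisfy*

$$0<\alpha_k\le1/\|H\|,\qquad\sum\alpha_k=\infty,$$

*then $A(x_k)=A(x^*)$ for all sufficiently large $k$, but $A(x_k)\ne A(x^*)$ for all $k\le2^{2^m}$.*

*Proof.* The form $\Phi$ has $12m+9$ variables, of which five are free, and $\|\nabla^2\Phi\|\le3$. List the constrained variables first, and let $E$ be block diagonal with blocks $\sigma\nabla^2\Phi$ and $1$. The last variable is free and only serves to make $\|H\|=1+\varepsilon$. Start it at zero, where it remains, and start the others at (4.3). In the other variables,

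$$x-\alpha_k\nabla f(x)=(1-\alpha_k)(x-\beta_k\nabla\Phi(x)),\qquad\beta_k=\frac{\alpha_k\varepsilon\sigma}{1-\alpha_k}.$$

We have $\alpha_k\varepsilon\sigma\le\beta_k\le\sigma$. Since $P$ is positively homogeneous, the iterates are positive multiples of those in Lemma 4.1. The solution is $x^*=0$, where every bound is active, so the lemma gives the result. □

With $\alpha_k=1/\|H\|$, the iterates in Theorem 4.2 satisfy $\|x_{k+1}-x^*\|\le2\varepsilon\|x_k-x^*\|$. The projected gradients therefore converge to zero at any desired linear rate. Every hypothesis of Corollary 3.6 of Burke and Moré [1988] other than nondegeneracy holds, and so does its conclusion. The loss of nondegeneracy alone changes the identification time from polynomial to doubly exponential.

The example also applies to $\ell_1$ regularization. Scale $x_0$ so that $\|x_0\|\le1/2$, and let $\bar x$ have ones in the last six positions and zeros elsewhere. Then $\bar x$ minimizes

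$$f(x-\bar x)-(e,x)+\|x\|_1 .$$

Every component of $\bar x+x_k-\alpha_kHx_k$ is at least $-\alpha_k$, and the last six are positive. Adding $\alpha_ke$ and applying soft thresholding at level $\alpha_k$ thus yields $\bar x+x_{k+1}$. Hence the proximal gradient method, started at $\bar x+x_0$ with the same steps, finds the support of $\bar x$, but only after more than $2^{2^m}$ iterations.

**5. Upper bounds.** We now show that constant short steps cannot produce more than a doubly exponential delay. The notation of §§ 2–4 is no longer in force. Assume that the data of (1.1), the point $x_0\in\Omega$, and a constant step $0<\alpha<1/\|H\|$ are rational, with total bit length $\ell$. The symbol $\Lambda$ denotes a bound of the form $2^{\mathrm{poly}(\ell)}$. The polynomial may change from one occurrence to the next, but it does not depend on the problem or on any iteration index.

We use the following facts about rational data of polynomial length (see Chapters 3 and 10 of Schrijver [1986]). A solvable linear system of equations and weak inequalities has a solution of polynomial length. A finitely generated cone is defined by inequalities that each have polynomial length. Orthogonal projections and minimal polynomials have polynomial length, and nonzero singular values are at least $1/\Lambda$.

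We also use the inequalities of Mahler and Liouville (see Appendix A of Bugeaud [2004]). Let $\pi\ne0$ and $\psi$ be integer polynomials of degree at most $n$, with coefficients bounded by $\Lambda$ and $B$, respectively. Then distinct roots of $\pi$ differ by at least $1/\Lambda$. At a root $\lambda$ of $\pi$, either $\psi(\lambda)=0$ or $|\psi(\lambda)|\ge B^{-n}/\Lambda$.

The next proof combines three known ideas. These are power iteration on a cone, as in Deshpande, Montanari, and Richard [2014]; a length estimate of Łojasiewicz type, as in Attouch, Bolte, and Svaiter [2013]; and the use of observability to control switching, as in Shen and Pang [2005].

LEMMA 5.1. *There are at most $\Lambda$ indices $k$ with $A(x_{k+1})\ne A(x_k)$.*

*Proof.* The eigenvalues of $M=I-\alpha H$ lie in $[1/\Lambda,1-1/\Lambda]$, and $x^*$ has polynomial length. Thus $y_k=x_k-x^*$ satisfies $\|y_k\|\le\Lambda(1-1/\Lambda)^k$. After $\Lambda$ iterations we have $A(x_k)\subset A(x^*)$ and

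$$y_{k+1}=P_T(My_k-\alpha\nabla f(x^*)),$$

where $T$ is the tangent cone at $x^*$.

Suppose that $(\nabla f(x^*),y_{k+1})\neq0$. Then there is a vector $w$, orthogonal to the normals active at $x_{k+1}$, with $(\nabla f(x^*),w)=1$ and $\|w\|\le\Lambda$. The residual of the projection is orthogonal to $w$, so $\alpha\le\Lambda\|y_k\|$. This is impossible for $k\ge k_0$, for some $k_0\le\Lambda$. For these $k$, therefore, $y_{k+1}$ is the projection of $My_k$ into the face $T\cap\nabla f(x^*)^\perp$.

Consider a finite interval $\mathcal I$ of indices greater than $k_0$. Let $V$ be the subspace orthogonal to the normals that are active throughout $\mathcal I$. Let $J$ be the set of constraints that are active at some, but not all, of its indices. We show that if $J\ne\emptyset$, then $\mathcal I$ can be divided into at most $\Lambda$ intervals, each with a smaller set $J$. Repeating this at most $l$ times proves the lemma, because $\Lambda^l=2^{\mathrm{poly}(\ell)}$.

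Set $S=P_VMP_V$ and $K=\{y\in V:(c_j,y)\ge0,\ j\in J\}$. Inactive constraints can be dropped from a projection, so within $\mathcal I$

$$y_{k+1}=P_K(Sy_k)=Sy_k+\sum_{j\in J\cap A(x_{k+1})}\mu_{kj}P_Vc_j,\qquad\mu_{kj}\ge0 .$$

The subspace $U=\operatorname{span}\{S^iP_Vc_j: j\in J,\ 0\le i<n\}$ is invariant under $S$. We may replace $y_k$ by $P_Uy_k$, since this preserves the recurrence and the values $(c_j,y_k)$ for $j\in J$. Because $(y_{k+1},y_k)\ge(Sy_k,y_k)$, either all of these vectors vanish or none does. Since $J\ne\emptyset$, none does. With $z_k=y_k/\|y_k\|$ we obtain

$$\rho_kz_{k+1}=Sz_k+\nu_k,\qquad\nu_k=P_K(Sz_k)-Sz_k,\tag{5.1}$$

where $0<\rho_k\le1$, $(\nu_k,z_{k+1})=0$, and $(\nu_k,z_k)\ge0$.

Let $d_k=\|z_{k+1}-z_k\|$. We claim that

$$\sum d_k\le\Lambda .\tag{5.2}$$

Put $R_k=(Sz_k,z_k)\in[1/\Lambda,1]$. By (5.1), $\rho_k=(Sz_k,z_{k+1})$ and $\rho_k(z_{k+1},z_k)\ge R_k$. Since $S$ is positive semidefinite,

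$$R_{k+1}-R_k\ge2(\rho_k-R_k)\ge\rho_kd_k^2\ge d_k^2/\Lambda .$$

Let $\Sigma$ consist of the eigenvalues of the compressions of $M$ to the subspaces $\{y:(c_j,y)=0,\ j\in A\}$, for all sets $A$ of constraints. Then $|\Sigma|\le n2^l$. Let $S'$ be the compression for $A=A(x_{k+1})$. Equation (5.1) gives $\|(S'-\rho_kI)z_{k+1}\|\le d_k$, and replacing $\rho_k$ by the Rayleigh quotient $R_{k+1}$ does not increase this residual. If $R_{k+1}$ lies between consecutive eigenvalues $\lambda<\lambda'$ of $S'$, then $(S'-\lambda I)(S'-\lambda'I)$ is positive semidefinite, and so

$$(R_{k+1}-\lambda)(\lambda'-R_{k+1})\le d_k^2 .$$

Root separation yields $\operatorname{dist}(R_{k+1},\Sigma)\le\Lambda d_k^2$. Hence $\operatorname{dist}(t,\Sigma)\le\Lambda(R_{k+1}-R_k)$ for $R_k\le t\le R_{k+1}$, and

$$d_k\le\Lambda(R_{k+1}-R_k)^{1/2}\le\Lambda\int_{R_k}^{R_{k+1}}\operatorname{dist}(t,\Sigma)^{-1/2}\,dt .$$

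The integral over $[0,1]$ is at most $4|\Sigma|$. This proves (5.2).

Call $[a,b]\subset\mathcal I$ *full* if every $j\in J$ is active at one index of $(a,b]$ and inactive at another. For a full interval let $\eta=\sum_{a\le k<b}d_k$. Then $|(c_j,z_a)|\le\Lambda\eta$ for $j\in J$. Moreover, $\|\nu_k-\nu_a\|\le\eta$ for $a\le k<b$, because $I-P_K$ is nonexpansive.

Given $j\in J$, choose $k\in[a,b)$ with $j\notin A(x_{k+1})$. The conditions

$$w\in K,\qquad(c_j,w)\ge1,\qquad(c_i,w)=0,\quad i\in A(x_{k+1}),$$

hold for a multiple of $z_{k+1}$, and thus for some $w$ with $\|w\|\le\Lambda$. The coefficient of $P_Vc_j$ in $\nu_a$ is at most

$$(\nu_a,w)=(\nu_a-\nu_k,w)\le\Lambda\eta .$$

Hence $\|\nu_a\|\le\Lambda\eta$, and (5.1) gives $\|Sz_a-\rho_az_a\|\le\Lambda\eta$. It follows that $|(S^iP_Vc_j,z_a)|\le\Lambda\eta$ for all $j\in J$ and $i<n$. Since $z_a$ is a unit vector in $U$, we must have $\eta\ge1/\Lambda$.

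Starting from the left end of $\mathcal I$, repeatedly remove the shortest full initial interval. By (5.2), this produces at most $\Lambda$ pieces, including a possible remainder that is not full. Divide each piece into its endpoints and its interior. On each of these parts some $j\in J$ has constant status, as required. □

LEMMA 5.2. *If $A(x_k)=A$ for $a\le k\le b$ and $A(x_{b+1})\ne A$, then $b\le\Lambda(a+1)$.*

*Proof.* Let $T_A(x)$ be the projection of $x-\alpha\nabla f(x)$ into the affine set on which the constraints in $A$ are equalities. Every step of (1.2) applies a map of this kind, and these maps are affine with polynomial length. Hence $x_a$ has a common denominator of at most $\Lambda^{a+1}$. Also, $\|x_a\|\le\Lambda$.

We have $A(x_{k+1})=A$ exactly when $T_A(x_k)$ satisfies the other constraints strictly and

$$T_A(x_k)-x_k+\alpha\nabla f(x_k)\in\operatorname{cone}\{c_j:j\in A\}.$$

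These are sign conditions on finitely many affine functions $\varphi(x_k)$, each of polynomial length.

Let $\bar x$ be the fixed point of $T_A$, and let $S=P_VMP_V$, where now $V=\{c_j:j\in A\}^\perp$. Then $T_A^i(x_a)=\bar x+S^i(x_a-\bar x)$, so

$$\varphi(T_A^i(x_a))=\varphi(\bar x)+\sum_\lambda\gamma_\lambda\lambda^i,\tag{5.3}$$

where $\lambda$ ranges over the distinct positive eigenvalues of $S$. All coefficients in (5.3) are at most $\Lambda$ in absolute value. If $\pi$ is the minimal polynomial of $S$ and $\pi_\lambda(t)=\pi(t)/(t-\lambda)$, then

$$\gamma_\lambda=(\nabla\varphi,\pi_\lambda(S)(x_a-\bar x))/\pi_\lambda(\lambda).$$

Here $|\pi_\lambda(\lambda)|\le1$. The numerator is a rational polynomial in $\lambda$ of degree less than $n$, whose coefficients have numerators and a common denominator bounded by $\Lambda^{a+1}$. By Liouville's inequality, each nonzero coefficient in (5.3) is at least $\Lambda^{-(a+1)}$ in absolute value.

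The numbers $\lambda$ and $1$ are separated by at least $1/\Lambda$. Hence there is an $i_0\le\Lambda(a+1)$ such that, for $i\ge i_0$, every expression (5.3) either vanishes identically or has the sign of its leading nonzero term. If $b-a>i_0$, the sign conditions that hold at $x_{b-1}$ also hold at $x_b$. This gives $A(x_{b+1})=A$, a contradiction. □

THEOREM 5.3. *Let* (1.1) *be a strictly convex quadratic program. Assume that its data, the point $x_0\in\Omega$, and a constant step $0<\alpha<1/\|H\|$ are rational, with total bit length $\ell$. Then $A(x_k)$ is constant for $k\ge2^{2^{\mathrm{poly}(\ell)}}$. In particular, if the method identifies $A(x^*)$, it does so by this index.*

*Proof.* Let $0=k_0<k_1<\dots<k_r$ be the indices at which a run with constant active set begins. Lemma 5.1 gives $r\le\Lambda$, and Lemma 5.2 gives $k_{i+1}+1\le\Lambda(k_i+1)$. Thus $k_r\le\Lambda^\Lambda$. □

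With $\varepsilon=\alpha_k=1/2$, the problems of Theorem 4.2 satisfy the hypotheses of Theorem 5.3 and have $\ell=O(m^3)$. The largest finite identification time in this class is therefore $2^{2^{\ell^{\Theta(1)}}}$. We have not determined the exponent of $\ell$.
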